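\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\Vert #1\Vert_{\mathrm{rms}}}

\title{A Short Convergence Proof for Gradient Masked Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning, a server trains a model by averaging updates that clients compute on their own data. Gradient masked averaging multiplies this average by a coordinate-wise mask. For smooth non-convex objectives and random masks of mean at least $\alpha$, Tenison et al.\ bound the average squared gradient over $T$ rounds by $\mathcal{O}(1/\sqrt{\alpha^2T}+1/(\alpha^2T))$. We give a short, self-contained proof of their result, including its explicit dependence on the smoothness, the variances and the number of local steps. The proof follows one randomly drawn client. A triangle inequality bounds that client's largest root mean square displacement, and this one number controls both the bias and the size of the server update. The argument needs no bound on the gradients, and it also covers soft masks and client sampling.
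\end{abstract}

\section{Introduction}

Federated Learning (FL) trains one model on data that stays with many clients. In FedAVG \citep{mcmahan}, each client takes $K$ stochastic gradient steps from the current model, and the server averages the resulting displacements. Gradient masked averaging (GMA), due to \citet{tenison} and motivated by \citet{parascandolo}, damps the coordinates of this average on which the clients disagree in sign.

The main theoretical result on GMA is Proposition 4.8 of \citet{tenison}. It models the mask as random, independent of the gradient samples, and of mean at least $\alpha$ in each coordinate. It states that a suitable local learning rate gives the rate $\mathcal{O}(1/\sqrt{\alpha^2T}+1/(\alpha^2T))$. The original proof imports a recursion for the client drift from \citet{reddi} and extends it to weighted averages. A second lemma turns this into moment bounds for the update. These lead to a descent inequality of degree four in the learning rate, which is then tuned by a lemma of \citet{koloskova}.

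Most of this work can be avoided. A weighted average over clients is an expectation over one random client, so a single trajectory is enough. If that trajectory is measured in root mean square norm, without squaring, the whole analysis of the local steps reduces to
\[
R\le hS+hLR .
\]
Here $R$ is the largest displacement during the round, $h$ is the sum of the local step sizes, $L$ is the smoothness constant, and $S$ measures the gradients at the start of the round. What remains is the usual descent argument for SGD.

\medskip\noindent\textbf{Our contributions} are the following.
\begin{itemize}
\item We prove the convergence result of \citet{tenison} with no drift recursion, no use of Young's inequality and no imported lemma. The descent inequality has a single error term.
\item We recover the explicit bounds at the end of their proof, with smaller constants and a larger range of learning rates. The same lines apply to every global learning rate, to masks in $[0,1]^d$ and to sampled clients.
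\end{itemize}

\section{Related Work}

\textbf{Federated Learning}\quad Client drift is commonly bounded in one of three ways. \citet{stich} bounds every stochastic gradient in mean square by a constant. This is immediate, but the constant enters the rate, which then no longer reduces to $\mathcal{O}(1/T)$ when the variances vanish. \citet{karimireddy} and \citet{reddi} avoid this loss by unrolling a recursion for the squared drift with ratio $1+\mathcal{O}(1/K)$. \citet[Appendix C.5]{fednova} instead bound a sum of squared drifts in terms of itself and rearrange.

The last argument is the closest to ours, and we borrow its idea of absorbing the drift into the left-hand side. It splits squares with $\Vert a+b\Vert^2\le2\Vert a\Vert^2+2\Vert b\Vert^2$, sums over the local steps and averages over the clients, while the noise in the server update is estimated separately. Taking a maximum of unsquared norms for a random client removes these steps. For a recent comparison, \citet{wang2026} reach their descent inequality for FedAVG with client sampling through seven lemmas. Both works treat unmasked updates and obtain a speedup in the number of clients, the latter under weaker noise assumptions. No such speedup is part of the result proved here.

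\medskip\noindent\textbf{Gradient Methods with Errors}\quad \citet{bertsekas} treat a cycle of incremental steps as one gradient step with an error of second order in the step size. Lemma~\ref{lem} is an estimate of this kind. Bounding a maximum by a fraction of itself is the classical short-time estimate for Lipschitz differential equations. The final telescoping and choice of step size are as in \citet{ghadimi}. These tools are standard, and our contribution is to arrange them so that one quantity suffices.

\medskip\noindent\textbf{Masked Training}\quad \citet{mohtashami} analyze masked SGD on one machine, in terms of alignment ratios between gradients. \citet{deng} analyze FedAVG with Bernoulli masks applied to the local models, and in the non-convex case obtain stationarity for a modified objective. In GMA only the server update is masked, and the guarantee concerns the original objective. We know of no other proof written for this result besides the original one.

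\section{Methods}

We first fix notation for the algorithm.

\subsection{Federated Aggregation}

Client $n\le N$ has an objective $F_n:\mathbb{R}^d\to\mathbb{R}$ and a stochastic gradient with $\E_{z\sim\mathcal{D}^n}\nabla f_n(w;z)=\nabla F_n(w)$. In round $t$ it starts from $w^n_{t,0}=w_t$ and uses fresh independent samples $z^n_{t,k}\sim\mathcal{D}^n$. The local steps, for $0\le k<K$, and the aggregated update are
\begin{equation}\label{local}
w^n_{t,k+1}=w^n_{t,k}-\eta_l\nabla f_n(w^n_{t,k};z^n_{t,k}),
\qquad
\Delta_t=\sum_{n=1}^N\lambda_{t,n}\,(w^n_{t,K}-w_t).
\end{equation}
The weights $\lambda_t$ form a probability vector with a fixed mean $p$, independent of the past and of the samples. An unselected client has weight zero, and its iterates are defined only for the analysis. The global objective is
\[
f=\sum_{n=1}^Np_nF_n .
\]
We fix $w_0$ and a number $D>0$ with $f(w_0)-\inf f\le D$.

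The proof in \citet{tenison} treats full participation, where $\lambda_{t,n}=p_n$ is proportional to the size of the $n$-th dataset, and it uses this normalization of $f$. Uniform sampling among clients with datasets of equal size gives $p_n=1/N$.

\subsection{Gradient Masked Aggregation}

Given a global learning rate $\eta_g>0$ and a mask $m_t\in[0,1]^d$, the server sets
\begin{equation}\label{server}
w_{t+1}=w_t+\eta_g\,m_t\odot\Delta_t ,
\end{equation}
where $\odot$ is the coordinate-wise product. We write $\E_t$ for expectation given all rounds before round $t$.

\section{Method Analysis}

We use the following assumptions.

\begin{assumption}[Lipschitz gradient]\label{A1}
There is $L>0$ with $\Vert\nabla F_n(w)-\nabla F_n(v)\Vert\le L\Vert w-v\Vert$ for all $n,w,v$.
\end{assumption}

\begin{assumption}[Finite variance]\label{A2}
$\E_z\Vert\nabla f_n(w;z)-\nabla F_n(w)\Vert^2\le\sigma_l^2$ for all $n,w$.
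\end{assumption}

\begin{assumption}[Global variance]\label{A3}
$\sum_np_n\Vert\nabla F_n(w)-\nabla f(w)\Vert^2\le\sigma_g^2$ for all $w$.
\end{assumption}

\begin{assumption}[Random mask]\label{A4}
Given the earlier rounds, $m_t$ is independent of the samples and weights of round $t$, and $\E_t\,m_t^j\ge\alpha>0$ for every coordinate $j$.
\end{assumption}

These are the assumptions of \citet{tenison} in the form in which their proof uses them, with the variances summed over coordinates. They state the global variance with uniform weights and apply it with the aggregation weights. They also assume $\Vert\nabla F_n\Vert\le G$. We do not need this, but it implies Assumption~\ref{A3} with $\sigma_g=G$ for any weights. Put
\[
h=K\eta_l,\qquad \sigma^2=\sigma_l^2+K\sigma_g^2,\qquad
S_t=\sqrt{\Vert\nabla f(w_t)\Vert^2+\sigma^2/K}.
\]

\begin{lemma}[One round]\label{lem}
Under Assumptions \ref{A1}--\ref{A3}, if $hL\le1/2$, then
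\[
\E_t\Vert\Delta_t\Vert^2\le4h^2S_t^2
\qquad\text{and}\qquad
\Vert\E_t\Delta_t+h\nabla f(w_t)\Vert\le2Lh^2S_t .
\]
\end{lemma}

\begin{proof}
Given the weights and samples of the round, draw a client $I$ with probabilities $\lambda_t$. Then $I$ has law $p$ and is independent of the samples and of the past. Write $\rms{X}=(\E_t\Vert X\Vert^2)^{1/2}$ and
\[
x_k=w^I_{t,k}-w_t,\qquad R=\max_{0\le k\le K}\rms{x_k}.
\]
The number $R$ is finite, since the gradients grow at most linearly and the noise has bounded variance. With $\xi_i=\nabla f_I(w^I_{t,i};z^I_{t,i})-\nabla F_I(w^I_{t,i})$, the local steps give
\[
x_k=\underbrace{-\eta_l\Big(k\nabla F_I(w_t)+\sum_{i<k}\xi_i\Big)}_{y_k}
+\underbrace{\eta_l\sum_{i<k}\big(\nabla F_I(w_t)-\nabla F_I(w_t+x_i)\big)}_{e_k}.
\]
Each $\xi_i$ has mean zero given $I$ and the samples of the earlier steps, so the terms of $y_k$ are orthogonal in mean square. The variance bounds and the Lipschitz bound therefore give, respectively,
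\[
\rms{y_k}^2\le\eta_l^2\Big(k^2\big(\Vert\nabla f(w_t)\Vert^2+\sigma_g^2\big)+k\sigma_l^2\Big)\le h^2S_t^2,
\qquad
\rms{e_k}\le hLR .
\]
Hence $R\le hS_t+hLR$, and so $R\le2hS_t$.

Now $\Delta_t$ is the average of $x_K$ over the draw of $I$, and $\E_ty_K=-h\nabla f(w_t)$. By Jensen's inequality, $\rms{\Delta_t}\le R$ and $\Vert\E_t\Delta_t+h\nabla f(w_t)\Vert=\Vert\E_te_K\Vert\le hLR$.
\end{proof}

\begin{proposition}[Convergence]\label{main}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $K,T\ge1$ and $\eta_g>0$. For every $0<\eta_l\le\bar\eta:=\frac{\alpha}{4(1+\eta_g)KL}$,
\begin{equation}\label{untuned}
\frac1T\sum_{t=0}^{T-1}\E\Vert\nabla f(w_t)\Vert^2
\le\frac{2D}{\alpha\eta_g\eta_lKT}+\frac{4(1+\eta_g)L\eta_l\sigma^2}{\alpha}.
\end{equation}
For a suitable $\eta_l$ in this range, and with $\kappa=1+1/\eta_g$,
\begin{equation}\label{tuned}
\frac1T\sum_{t=0}^{T-1}\E\Vert\nabla f(w_t)\Vert^2
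\le\frac4\alpha\sqrt{\frac{2\kappa L\sigma^2D}{KT}}+\frac{8\kappa LD}{\alpha^2T}
=\mathcal{O}\Big(\frac1{\sqrt{\alpha^2T}}+\frac1{\alpha^2T}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Since $\alpha\le1$, Lemma~\ref{lem} applies. Let $u=\nabla f(w_t)$ and $\mu=\E_tm_t\in[\alpha,1]^d$, so that $\langle\mu\odot u,u\rangle\ge\alpha\Vert u\Vert^2$ and $\Vert\mu\odot u\Vert\le S_t$. The function $f$ is $L$-smooth, and the mask is conditionally independent of $\Delta_t$ and does not increase norms. Thus
\begin{align*}
\E_tf(w_{t+1})-f(w_t)
&\le\eta_g\langle\mu\odot u,\E_t\Delta_t\rangle+\tfrac12L\eta_g^2\,\E_t\Vert\Delta_t\Vert^2\\
&\le-\alpha\eta_gh\Vert u\Vert^2+2\eta_g(1+\eta_g)Lh^2S_t^2
&&\text{by Lemma~\ref{lem}}\\
&\le-\tfrac12\alpha\eta_gh\Vert u\Vert^2+2\eta_g(1+\eta_g)Lh^2\sigma^2/K
&&\text{as }\eta_l\le\bar\eta .
\end{align*}
Since $f$ is bounded below, this also shows that every $f(w_t)$ is integrable. Taking expectations, summing over $t<T$ and dividing by $\alpha\eta_ghT/2$ gives \eqref{untuned}.

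Write the right side of \eqref{untuned} as $A/\eta_l+B\eta_l$, and take $\eta_l=\min\{\bar\eta,\sqrt{A/B}\}$, or $\eta_l=\bar\eta$ if $B=0$. It is then at most $2\sqrt{AB}+A/\bar\eta$, which is \eqref{tuned}.
\end{proof}

This proves Proposition 4.8 of \citet{tenison}, whose left side is understood in expectation, as in their proof. It also gives the more precise bounds with which that proof ends. For $\eta_g=1$ they obtain
\[
\frac{8D}{\alpha\eta_lKT}+\frac{80L\eta_l\sigma^2}{\alpha}
\qquad\text{for }\eta_l<\frac{\alpha}{1000KL}.
\]
Our bound \eqref{untuned} replaces $8$, $80$ and $1000$ by $2$, $8$ and $8$. Likewise, \eqref{tuned} becomes
\[
\frac8\alpha\sqrt{\frac{L\sigma^2D}{KT}}+\frac{16LD}{\alpha^2T},
\]
which is their last bound with explicit constants. The variance term carried through their proof is $\sigma_l^2+3K\sigma_g^2$, which is at least our $\sigma^2$. Appendix~\ref{app}, which the proof above does not use, shows that the factor $K$ in this term cannot simply be dropped.

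Like the original result, Proposition~\ref{main} concerns the random mask model. A mask computed from the signs of the current updates need not satisfy Assumption~\ref{A4}, as \citet{tenison} acknowledge, and we make no claim about that case.

\section{Conclusion}

The convergence rate of randomly masked FedAVG follows from one triangle inequality along the path of a random client, followed by the descent argument for SGD. Heterogeneity, aggregation weights and client sampling are all handled by the draw of that client. The mask appears only in the descent step, where it preserves at least a fraction $\alpha$ of the first-order decrease and leaves the error bounds unchanged.

\appendix
\section{Appendix: The Factor $K$ in the Variance}\label{app}

We show that \eqref{tuned} would be false for $\eta_g=1$, with any absolute constants, if $\sigma^2$ were replaced by $\sigma_l^2+\sigma_g^2$. The example adapts the two-client construction of \citet[Theorem II]{karimireddy} so that the gradients are bounded.

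Define $H:\mathbb{R}\to\mathbb{R}$ by $H(0)=0$ and $H'(w)=\max\{-1,\min\{1,w\}\}$. Take two clients of weight $1/2$ with exact gradients and
\[
F_1(w)=H(w)+w,\qquad F_2(w)=-w,\qquad w_0=1,\qquad m_t=1,\qquad \eta_g=1 .
\]
Then $f=H/2$, and all the assumptions hold with $L=\alpha=1$, $G=2$, $\sigma_l=0$, $\sigma_g=3/2$ and $D=1/4$.

\begin{proposition}[Drift lower bound]
In this example, for all $K\ge2$, $T\ge1$ and $0<\eta_l\le1/K$,
\[
\frac1T\sum_{t=0}^{T-1}f'(w_t)^2\ge\frac{1}{64\,T^{2/3}} .
\]
\end{proposition}

\begin{proof}
Let $h=K\eta_l\le1$, $a=1-(1-\eta_l)^K$ and $b=h/a-1$. From
\[
(1-h/2)^2\le(1-h/K)^K\le e^{-h}\le1-h/2
\]
we get $h/2\le a\le h-h^2/4$, and hence $h/4\le b\le1$. Starting from $w\in[0,1]$, the first client stays in $[-1,1]$ and moves by $-a(w+1)$, while the second moves by $h$. By induction,
\[
w_{t+1}=(1-a/2)\,w_t+(a/2)\,b\in[b,1].
\]
In particular $f'(w_t)=w_t/2$, $w_t\ge h/4$, and $w_t\ge(1-a/2)^t\ge1-th/2$. If $h\ge T^{-1/3}$, every term of the average is at least $T^{-2/3}/64$. Otherwise the first $\lceil T^{1/3}\rceil$ terms are each at least $1/16$.
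\end{proof}

For $K=T$, the modified version of \eqref{tuned} would give $\mathcal{O}(1/T)$, which contradicts this lower bound for large $T$.

\end{document}
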